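\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Own-State Feedback Gives Arbitrarily Small Nash Error in Forward-Backward Mean Field LQG Games with Coupled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the scalar linear-quadratic-Gaussian (LQG) game of Huang, Wang and Xiao, in which each of $N$ agents controls a forward-backward stochastic differential equation. Under a contraction condition, they found decentralized strategies with Nash error $O(N^{-1/2})$. We prove that if the state-average enters the forward or the backward dynamics, then a decentralized $\epsilon$-Nash equilibrium exists for every $N\ge2$, every horizon and every $\epsilon>0$. No contraction or consistency condition is needed. Each agent applies an affine feedback, with memory, of its own forward and backward states. A deviating agent may use full information, while the others keep their feedback laws. Under explicit nondegeneracy conditions on the coefficients, the equilibrium controls can be taken arbitrarily close to those of any symmetric affine feedback of current and initial states, including the mean-field strategies. If instead the average enters only the cost, does so nontrivially, and the initial states are random, then every well-posed own-state feedback has error at least $c/N$ for large $N$.
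\end{abstract}

\noindent{\bf Key words:} decentralized control, $\epsilon$-Nash equilibrium, forward-backward stochastic differential equation, large-population system, mean-field game.

\section{Introduction}

In a large-population system many agents interact through the average of their states, and one looks for strategies that each agent can compute from its own state and off-line data. Mean-field games \cite{hmc,ll} provide such strategies by replacing the average with a deterministic limit. The result is an $\epsilon$-Nash equilibrium whose accuracy is determined by the population size $N$.

Huang, Wang and Xiao \cite{hwx} carried out this program for agents whose states solve forward-backward stochastic differential equations (FBSDEs). Their main theorem gives $\epsilon=O(N^{-1/2})$ under a condition that makes the consistency map a contraction. Forward-backward games with control constraints were later treated by Zhang and Li \cite{zl}, and Z.~Huang \cite{zh} proved well-posedness of a more general limiting game under monotonicity. For forward linear-quadratic models, Huang and Yang \cite{hy} reduced the error to $O(1/N)$. To our knowledge this is the best published order in such models for decentralized strategies against deviations with full information. Exact equilibria for finite $N$ are obtained in \cite{wzfl} for forward systems and in \cite{ss} for backward systems, but there the deviating agent is also restricted to local information.

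We show that in the model of \cite{hwx} the error need not depend on $N$. The backward component of an agent's state is a conditional expectation of future quantities, so it carries information about the population. The strategies of \cite{hwx} do not use this information. Our results are the following.

(i) If the average appears in either state equation, then affine own-state $\epsilon$-Nash equilibria exist for all $N\ge2$, $T>0$ and $\epsilon>0$ (Theorem \ref{main}). The deviations allowed are those considered in \cite{hwx}, and the contraction condition is dropped.

(ii) Under the nondegeneracy conditions (H3) and (H4) below, the equilibrium controls can be arbitrarily close to those of any symmetric affine feedback of current and initial states. Thus an arbitrarily small change in the controls of \cite{hwx} makes their error arbitrarily small at fixed $N$. When (H3) fails, we obtain $\epsilon=0$.

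(iii) Suppose the average appears in neither state equation, (H3) holds and the initial states are random. Then no well-posed own-state profile improves on the order $1/N$ (Proposition \ref{lower}).

(iv) Under the hypotheses of \cite{hwx} together with (H3) and (H4), and for large $N$, one profile can be made $\epsilon$-Nash in both the feedback and the open-loop sense (Proposition \ref{open}).

Our approximate equilibria have memory and use gains that become large as $\epsilon\to0$. As in \cite{hwx}, optimality is measured at time $0$, and we make no claim of subgame perfection. When (H3) holds and (H4) fails, the profile used for (i) has a cost that in general grows without bound as $\epsilon\to0$.

Several ideas come from economics. Prices that reveal information go back to Radner \cite{r79}, and the fixed point in Lemma \ref{static} is a price-impact equation in the manner of Kyle \cite{kyle}. Sustaining a chosen profile by threats is the idea of the folk theorem; see \cite{r80} for finite-horizon $\epsilon$-equilibria and \cite{thl} for differential games. Bernanke and Woodford \cite{bw} showed that feedback on forecasts can destroy existence or uniqueness, so we require both under every deviation. The main new device is a probe: for a short time an agent cancels the noise in a signal formed from its backward state, and can then read the drift.

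Section 2 formulates the game. Section 3 represents the backward state under a sampled feedback, and Section 4 constructs the strategies. The main theorem is stated and proved in Section 5. Section 6 contains (iii) and (iv), and Section 7 concludes.

\section{Problem formulation}

Fix $T>0$ and $N\ge2$. Let $(W_1,\dots,W_N)$ be a standard Brownian motion, and assume throughout:
\begin{description}
\item[(H1)] The initial states $x_{10},\dots,x_{N0}$ are i.i.d., square integrable and independent of the Brownian motion.
\end{description}
Let $\cF_t$ be the augmented filtration generated by all initial states and all Brownian motions, and put $\E_t=\E[\,\cdot\,|\cF_t]$. Let $\cU$ be the space of real, square integrable, progressively measurable processes on $[0,T]$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm of a random vector and for the $L^2(\Omega\times[0,T])$ norm of a process. We also write $\la\varphi,\psi\ra=\int_0^T\varphi\psi\,dt$.

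Put $m=\frac1N\sum_jx_j$. The state of agent $i$ under controls $u_1,\dots,u_N\in\cU$ satisfies
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=(Ax_i+Bu_i+Fm)dt+\sigma x_i\,dW_i,&x_i(0)&=x_{i0},\\
-dy_i&=(Cy_i+Du_i+Hx_i+Lm)dt-\textstyle\sum_jz_{ij}\,dW_j,\qquad&y_i(T)&=Kx_i(T),
\end{aligned}\right.
\end{equation}
and its cost is
\begin{equation}\label{cost}
J_i=\frac12\E\Big\{\int_0^T\big[Q(x_i-Sm-\eta)^2+Ru_i^2\big]dt+N_0y_i^2(0)\Big\}.
\end{equation}
All coefficients are real constants, with $Q\ge0$, $R>0$ and $N_0\ge0$. The backward equation is equivalent to
\begin{equation}\label{y}
y_i(t)=\E_t\Big[e^{C(T-t)}Kx_i(T)+\int_t^Te^{C(s-t)}(Du_i+Hx_i+Lm)ds\Big].
\end{equation}

\begin{definition}
An own-state strategy of agent $i$ is a nonanticipative measurable functional $u_i(t)=\Phi_i(t,x_i(\cdot),y_i(\cdot))$. A profile $\Phi=(\Phi_1,\dots,\Phi_N)$ is regular if the closed-loop system has exactly one solution with controls in $\cU$ in each of the following situations: all agents follow $\Phi$; or one agent uses an arbitrary process in $\cU$ and the others follow $\Phi$. We require this also after the filtration is enlarged by an independent one, with $y_i$ given by \eqref{y}.
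\end{definition}

The last requirement excludes additional solutions driven by extraneous noise. For a regular profile put
\[
\gap(\Phi)=\max_i\Big[J_i(\Phi)-\inf_{u_i\in\cU}J_i(u_i,\Phi_{-i})\Big].
\]
Here the other agents keep their feedback laws when agent $i$ deviates, as in Section 5 of \cite{hwx} and in \cite{hy}.

\medskip
\textbf{Problem (I).} Make $\gap(\Phi)$ as small as possible over regular own-state profiles.
\medskip

We reserve the label (H2) for the contraction condition of \cite{hwx}, which is assumed only in Proposition \ref{open}. Two other conditions separate the cases of our analysis.
\begin{description}
\item[(H3)] $BQ\ne0$ and $(F,S)\ne(0,0)$.
\item[(H4)] $(F,L)\ne(0,0)$ and $(d_1,d_2,d_3):=\big(D+BK,\ L+FK,\ H+(A+C)K\big)\ne(0,0,0)$.
\end{description}
Condition (H3) says that the other agents can affect one's running cost. Condition (H4) excludes two cases in which $y_i$ gives no further information: the state equations are decoupled if $F=L=0$, and $y_i=Kx_i$ if $d_1=d_2=d_3=0$.

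A \emph{target} is a vector $u^*\in\cU^N$ generated by a feedback
\begin{equation}\label{target}
u_j=f(t)x_j+g(t)m+h(t)x_{j0}+h_1(t)m(0)+h_0(t),\qquad 1\le j\le N,
\end{equation}
with continuous deterministic coefficients. The strategies in Theorem 5.1 of \cite{hwx} have this form with $g=h_1=0$.

\section{The Auxiliary Sampled System}

Let $\Pi_0$ be the $N\times N$ matrix with all entries $1/N$. We work with $X=\Pi x$, where $\Pi$ is one of two projections:
\[
\begin{array}{llll}
\Pi=\Pi_0:&X_j=m,&\vartheta=1,&(\tilde A,\tilde H,\tilde F,\tilde L)=(A,H,F,L);\\[2pt]
\Pi=I-\Pi_0:&X_j=x_j-m,&\vartheta=0,&(\tilde A,\tilde H,\tilde F,\tilde L)=(A+F,H+L,-F,-L).
\end{array}
\]
In both cases $Ax_j+Fm=\tilde Ax_j+\tilde FX_j$ and $Hx_j+Lm=\tilde Hx_j+\tilde LX_j$, and $|\Pi_{ji}|=1/N$ for $j\ne i$.

For a continuous function $f$, let $\zeta$ solve
\begin{equation}\label{zeta}
\zeta'+(\tilde A+C)\zeta+\tilde H+(B\zeta+D)f=0,\qquad\zeta(T)=K,
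\end{equation}
and set
\[
\rho=e^{Ct}(B\zeta+D),\quad\ell=e^{Ct}(\tilde F\zeta+\tilde L),\quad b=\tilde A+\tilde F+Bf,\quad w_j=e^{Ct}(y_j-\zeta x_j).
\]
Agent $j$ observes $w_j$.

Let $\cS\subset[0,T)$ be a finite set containing $0$. For $s\in\cS$ let $g_s$ be a bounded deterministic function that vanishes on $[0,s)$. Any controls can be written as
\begin{equation}\label{sampled}
u_j=fx_j+r_j+v_j,\qquad r_j=hx_{j0}+h_0+\sum_{s\in\cS}g_sX_j(s),
\end{equation}
and this identity defines $v_j$. The \emph{sampled law} is the centralized feedback $v=0$, and we mark its processes by the superscript $0$. On every interval $[0,t]$, the pair $(x,u)$ is a continuous affine function of the restriction of $v$ to $[0,t]$. It\^o's formula and $\Pi^2=\Pi$ give, up to martingale terms,
\begin{align}
dw_j&=-\big[\rho(r_j+v_j)+\ell X_j\big]dt,\qquad w_j(T)=0,\label{dw}\\
dX_j&=\Big[bX_j+B\Big(hX_j(0)+\vartheta h_0+\sum_{s\in\cS}g_sX_j(s)\Big)+B(\Pi v)_j\Big]dt.\label{dX}
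\end{align}

Define a left-continuous function $n$, backward in time, by
\[
n(T)=0,\qquad n'+bn+\ell=0\ \text{ off }\cS,\qquad n(s)=n(s+)+\int_s^T(\rho+Bn)g_s\quad(s\in\cS).
\]
For a number $\xi$ and a real path $X$ put
\[
P_t(\xi,X)=n(t)X(t)+\sum_{s\in\cS,\,s<t}X(s)\int_t^T(\rho+Bn)g_s+X(0)\int_t^TBnh+\int_t^T\big[\rho h\xi+(\rho+\vartheta Bn)h_0\big].
\]
Let $\bar n(t)$ be the coefficient of $X(t)$ in $P_t$. Thus $\bar n(t)=n(t)$ for $t>0$, and $\bar n(0)=n(0)+\la Bn,h\ra$.

\begin{lemma}\label{rep}
For all $v\in\cU^N$ and $t\in[0,T]$,
\begin{equation}\label{wrep}
w_j(t)=P_t(x_{j0},X_j)+\E_t\int_t^T\big[\rho v_j+Bn(\Pi v)_j\big]ds.
\end{equation}
\end{lemma}
{\it Proof.} The jump condition makes $t\mapsto P_t(x_{j0},X_j)$ continuous, and this process vanishes at $T$. By \eqref{dX}, its drift is $-\rho r_j-\ell X_j+Bn(\Pi v)_j$. Subtract it from \eqref{dw}, integrate over $[t,T]$ and apply $\E_t$.\eop

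\begin{lemma}\label{nondeg}
Assume $B\neq0$ and \emph{(H4)}. One of the two projections has the following property. For every nonconstant polynomial $f$, the functions $\ell$ and $n$ have finitely many zeros in $[0,T]$, and $\rho+Bn$ does not vanish identically on any interval $(T',T)$ with $T'>\max\cS$.
\end{lemma}
{\it Proof.} Let $\tilde d_1,\tilde d_2,\tilde d_3$ be the numbers in (H4) formed with the tilde constants. For the second projection they equal $d_1,-d_2,d_2+d_3$. So (H4) holds with the tilde constants for both projections, and at least one projection satisfies
\begin{equation}\label{channel}
(\tilde d_1,\ \tilde d_2+\tilde d_3)\ne(0,0).
\end{equation}
Choose such a projection.

The function $\ell$ is entire. Suppose $\ell\equiv0$. Then $\tilde F\ne0$, since $(\tilde F,\tilde L)\neq(0,0)$. Hence $\zeta\equiv K$ and $\tilde d_2=0$, and \eqref{zeta} becomes $\tilde d_3+\tilde d_1f\equiv0$. This contradicts (H4), because $f$ is not constant. Thus $\ell\not\equiv0$. On each interval between points of $\cS\cup\{T\}$, the function $n$ therefore agrees with a nonzero entire function.

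On $(T',T)$ we have $\rho+Bn=e^{Ct}(B\bar\zeta+D)$, where $\bar\zeta=\zeta+e^{-Ct}n$ solves
\[
\bar\zeta'+(\tilde A+\tilde F+C)\bar\zeta+\tilde H+\tilde L+(B\bar\zeta+D)f=0,\qquad\bar\zeta(T)=K.
\]
If $\rho+Bn\equiv0$ there, then $\bar\zeta\equiv K$ and $\tilde d_1=\tilde d_2+\tilde d_3=0$, contrary to \eqref{channel}.\eop

\section{The Decentralized Strategies}

\subsection*{A solvability criterion}

Our strategies read $w_j$ at finitely many times $0=\tau_0<\dots<\tau_q<T$. The resulting closed-loop systems have the following form.
\begin{itemize}
\item There are finitely many unknowns $Z_a\in L^2(\cF_{\tau(a)})$, each with a date $\tau(a)\in\{\tau_0,\dots,\tau_q\}$.
\item Each $u_j$ is either a given process in $\cU$, or the sum of such a process and $fx_j+\sum_a\varphi_{ja}(t)Z_a$. The functions $\varphi_{ja}$ are bounded, deterministic and zero on $[0,\tau(a))$.
\item There is one equation for each $a$. It equates a given element of $L^2(\cF_{\tau(a)})$ with a deterministic linear combination of unknowns and readings $w_j(\tau_\nu)$ dated no later than $\tau(a)$.
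\end{itemize}
The \emph{$\nu$-th reduced system} is the deterministic homogeneous version on $[\tau_\nu,T]$. To obtain it, set to zero the noise, the given data, $x(\tau_\nu)$, and all unknowns and readings dated before $\tau_\nu$. Keep the equations with $\tau(a)\ge\tau_\nu$. This is a square linear system for real numbers $(Z_a)_{\tau(a)\ge\tau_\nu}$.

\begin{lemma}\label{solv}
If all reduced systems are nonsingular, then the closed-loop system has exactly one solution for any given data. This remains true in an independently enlarged filtration.
\end{lemma}
{\it Proof.} Put $\Delta_0=\E_0$ and $\Delta_\nu=\E_{\tau_\nu}-\E_{\tau_{\nu-1}}$. Equation $a$ holds if and only if its image under $\Delta_\nu$ holds whenever $\tau_\nu\le\tau(a)$. The projection $\Delta_\nu$ annihilates everything dated before $\tau_\nu$.

On $[\tau_\nu,T]$, the processes $\Delta_\nu x$ and $\Delta_\nu y$ solve the noiseless state equations with input $\Delta_\nu u$ and initial value $\Delta_\nu x(\tau_\nu)$. The variable $x(\tau_\nu)$ involves only unknowns dated before $\tau_\nu$, and these are determined by $\Delta_0Z,\dots,\Delta_{\nu-1}Z$. Hence $\Delta_\nu Z$ must solve the $\nu$-th reduced system with a right-hand side that is already known and lies in the range of $\Delta_\nu$. Solving for $\nu=0,\dots,q$ in turn gives existence and uniqueness.\eop

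\subsection*{Choice of the sampled law}

In the rest of this section assume $B\ne0$ and (H4), and take $\Pi$ from Lemma \ref{nondeg}. Agent $j$ will form estimates $\hat X_j(t)$ of $X_j(t)$ at finitely many times. Write
\[
\hat r_j=hx_{j0}+h_0+\sum_{s\in\cS}g_s\hat X_j(s).
\]

\begin{proposition}\label{base}
For every target $u^*$ there is a sampled law with $u^0$ arbitrarily close to $u^*$ such that:
\begin{enumerate}
\item[\rm(i)] $f$ is a nonconstant polynomial, and $\bar n(s)\ne0$ for $s\in\cS$;
\item[\rm(ii)] all reduced systems for the strategies
\begin{equation}\label{plain}
u_j=fx_j+\hat r_j,\qquad P_s(x_{j0},\hat X_j)=w_j(s)\quad(s\in\cS)
\end{equation}
are nonsingular, both without a deviating agent and with any one deviating agent.
\end{enumerate}
\end{proposition}
{\it Proof.} After renaming the coefficients, \eqref{target} holds with $X_j$ in place of $m$. Replace $f$ by a uniformly close nonconstant polynomial. Let $n_*$ be the function $n$ obtained when all $g_s$ vanish. It does not depend on $\cS$ or $h$, and it has finitely many zeros. Perturb $h$ so that $n_*(0)+\la Bn_*,h\ra\ne0$.

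Choose a fine grid $\cS$ whose nonzero points avoid the zeros of $n_*$. Replace $g(t)X_j(t)$ by $g(t)X_j(s)$, where $s$ is the last grid point with $s\le t$, and absorb $h_1$ into the coefficient of $X_j(0)$. Finally, multiply all the resulting functions $g_s$ by a number $\theta$ close to $1$. By Gronwall's inequality and the $L^2$-continuity of the target state, these changes move the controls by an arbitrarily small amount.

The numbers $\bar n(s)$, $s\in\cS$, and the determinants of the reduced systems are polynomials in $\theta$. At $\theta=0$ the former are nonzero by construction. At $\theta=0$ the controls also do not depend on the estimates, so the reduced systems are triangular with diagonal entries $\bar n(s)$. Thus (i) and (ii) hold for all but finitely many $\theta$.\eop

\subsection*{The probing strategies}

Fix such a sampled law. Choose times $0=t_1<\dots<t_p<T'<T$ with $\cS\subset\{t_1,\dots,t_p\}$ and $\bar n(t_k)\ne0$ for all $k$. By Lemma \ref{nondeg} there is $\pi_0\in C_c^\infty(T',T)$ with
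\begin{equation}\label{pi0}
\la\rho+Bn,\pi_0\ra=1.
\end{equation}
Choose an orthonormal family $\pi_{jk}\in C_c^\infty(T',T)$, $j\le N$, $k\le p$, with
\begin{equation}\label{pijk}
\la\pi_{jk},\rho\ra=\la\pi_{jk},n\ra=\la\pi_{jk},\pi_0\ra=0.
\end{equation}
Let $\lambda\ge1$. Take $\delta\in(0,1]$ so small that the intervals $I_k=[t_k,t_k+\delta]$ are disjoint, lie in $[0,T')$ and have no zero of $\ell$ in their interiors. Take $\Lambda\ge2$ with $\Lambda|\int_{I_k}\ell|\ge1$ for all $k$.

Agent $j$ computes $\hat X_j(t_k)$ and $G_{jk}$ successively from
\begin{align}
P_{t_k}(x_{j0},\hat X_j)&=w_j(t_k)-\sum_{l<k}G_{jl},\label{est}\\
G_{jk}&=\Lambda\Big[w_j(t_k+\delta)-w_j(t_k)+\int_{I_k}(\rho\hat r_j+\ell\,\Xi_{jk})dt\Big].\label{probe}
\end{align}
Here $\Xi_{jk}$ is its forecast of $X_j$ on $I_k$:
\begin{equation}\label{forecast}
\Xi_{jk}'=b\,\Xi_{jk}+B\Big(h\hat X_j(0)+\vartheta h_0+\sum_{s\in\cS}g_s\hat X_j(s)\Big),\qquad\Xi_{jk}(t_k)=\hat X_j(t_k).
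\end{equation}
It then applies
\begin{equation}\label{strategy}
u_j=fx_j+\hat r_j+\sum_{k=1}^pG_{jk}(\pi_0+\lambda\pi_{jk}).
\end{equation}
Since $\bar n(t_k)\ne0$, equations \eqref{est}--\eqref{strategy} define an affine own-state strategy.

\begin{remark}
\emph{The last term of \eqref{strategy} acts only after $T'$, but the backward state anticipates it. Its $\pi_0$ part cancels most of the noise in $w_j$ during $I_k$, so that $G_{jk}$ tests the drift of $w_j$ against the forecast. Its $\pi_{jk}$ part makes a failed test expensive for the other agents, and by \eqref{pijk} it contributes nothing to \eqref{wrep} before $T'$.}
\end{remark}

\begin{proposition}\label{onpath}
For fixed $\lambda$ and $\delta$ and all sufficiently large $\Lambda$, the profile \eqref{strategy} is regular. When all agents follow it, $\|u-u^0\|\le c_*\lambda\sqrt\delta$, where $c_*$ does not depend on $\lambda,\delta,\Lambda$.
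\end{proposition}
{\it Proof.} Apply Lemma \ref{solv} to the unknowns $\hat X_j(t_k)$ and $G_{jk}$, dated $t_k$ and $t_k+\delta$. The determinants of the reduced systems are polynomials in $\Lambda$. At $\Lambda=0$, a solution of a reduced system has $G=0$. Its state vanishes up to the first remaining point of $\cS$, so its estimates at the points of $\cS$ vanish by Proposition \ref{base}(ii). Then $x=0$ and $w=0$, and the other estimates vanish because $\bar n(t_k)\ne0$. The determinants are therefore nonzero polynomials, and regularity follows for large $\Lambda$.

By uniqueness, it now suffices to exhibit a solution. Using Lemma \ref{rep}, put
\[
U_{jk}=w_j^0(t_k+\delta)-\E_{t_k}w_j^0(t_k+\delta)=n(t_k+\delta)\big[X_j^0(t_k+\delta)-\E_{t_k}X_j^0(t_k+\delta)\big].
\]
The vector $(U_{jk})_j$ is fixed by $\Pi$ and has norm $O(\sqrt\delta)$. Define
\[
G_{jk}=\frac{\Lambda}{1-\Lambda}U_{jk},\qquad\hat X_j(t_k)=X_j^0(t_k),\qquad v_j=\sum_kG_{jk}(\pi_0+\lambda\pi_{jk}).
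\]
For this $v$ we have $x=x^0$ on $[0,T']$, and \eqref{wrep}, \eqref{pi0} and \eqref{pijk} give
\[
w_j(t)=w_j^0(t)+\E_t\sum_kG_{jk},\qquad t\le T'.
\]
Each $G_{jk}$ is $\cF_{t_k+\delta}$-measurable and $\E_{t_k}G_{jk}=0$. So \eqref{est} holds. By \eqref{dX}, $\Xi_{jk}=\E_{t_k}X_j^0$ on $I_k$. By \eqref{dw}, the bracket in \eqref{probe} then equals $U_{jk}+G_{jk}=G_{jk}/\Lambda$, so \eqref{probe} holds too. Finally $|G_{jk}|\le2|U_{jk}|$, which gives the estimate.\eop

\section{$\epsilon$-Nash Equilibrium Analysis}

\begin{definition}
A regular own-state profile $\Phi$ is an $\epsilon$-Nash equilibrium if $\gap(\Phi)\le\epsilon$, that is, if $J_i(\Phi)\le J_i(u_i,\Phi_{-i})+\epsilon$ for all $i$ and all $u_i\in\cU$.
\end{definition}

\begin{theorem}\label{main}
Assume \emph{(H1)}, and let $N\ge2$ and $T>0$ be arbitrary. If $(F,L)\ne(0,0)$, then for every $\epsilon>0$ there is an $\epsilon$-Nash equilibrium in affine own-state strategies. More precisely:
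\begin{enumerate}
\item[\rm(a)] If \emph{(H3)} and \emph{(H4)} hold, then for every target $u^*$ and every $\epsilon>0$ there is such an equilibrium whose controls satisfy $\|u-u^*\|\le\epsilon$. Each agent reads its backward state only finitely many times.
\item[\rm(b)] If \emph{(H3)} fails, then there is such an equilibrium with $\epsilon=0$, whatever $F$ and $L$ are.
\item[\rm(c)] If $BQF\ne0$, then for every $\epsilon>0$ there is such an equilibrium in which each agent reads only its own forward state.
\end{enumerate}
\end{theorem}

We prove the theorem after four lemmas. The first shows that an agent cannot have a bounded cost while the others apply a large control of fixed shape.

\begin{lemma}\label{apriori}
Assume \emph{(H3)}, and let $u\in\cU^N$ satisfy $J_i(u)\le M$. Then $\|u_i\|+\|x_i\|\le c(M)$. Moreover, for $T'<T$ and $\varphi\in C_c^\infty(T',T)$,
\[
\big\|\E_{T'}\la\varphi,m\ra\big\|+\Big\|\E_{T'}\Big\la\varphi,\sum_{j\ne i}u_j\Big\ra\Big\|\le c(M,\varphi).
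\]
\end{lemma}
{\it Proof.} The cost bounds $\|u_i\|$ and $\|x_i-Sm\|$. If $S\ne0$, substitute $m=S^{-1}[x_i-(x_i-Sm)]$ in the equation of $x_i$. Gronwall's inequality bounds $\|x_i\|$, and hence $\|m\|$. If $S=0$, then $\|x_i\|$ is already bounded, $F\ne0$, and integration by parts gives
\[
F\,\E_{T'}\la\varphi,m\ra=-\E_{T'}\big[\la\varphi'+A\varphi,x_i\ra+B\la\varphi,u_i\ra\big].
\]
In both cases the first term is bounded for every test function. The second bound follows from
\[
\frac BN\,\E_{T'}\Big\la\varphi,\sum_ju_j\Big\ra=-\E_{T'}\la\varphi'+(A+F)\varphi,m\ra.
\]
\eop

Next let agent $i$ deviate while the others use \eqref{strategy}, and define $v$ by \eqref{sampled}. Constants denoted by $c$ depend only on the game and the sampled law. Constants denoted by $c_*$ may also depend on the $t_k$, on $T'$ and on the functions $\pi_0,\pi_{jk}$. Neither depends on $\lambda,\delta,\Lambda$ or the deviation.

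\begin{lemma}\label{detect}
Assume \emph{(H3)} and \emph{(H4)}. There is $c_*$ with the following property. If $c_*(\lambda^{-1}+\sqrt\delta)\le1$, then every deviation with cost at most $J_i(u^0)+1$ satisfies $\|v_i\|\le c$ and
\begin{multline}\label{small}
\sum_{j\ne i}\|v_j1_{[0,T']}\|+\max_k\Big\|\E_{t_k}\int_{t_k}^Tnv_i\,dt\Big\|\\
+\big\|y_i(0)-y_i^0(0)-\E_0\la\rho+B\Pi_{ii}n,v_i\ra\big\|\le c_*(\lambda^{-1}+\sqrt\delta).
\end{multline}
\end{lemma}
{\it Proof.} For $j\ne i$ put $\omega_j(t_k)=\hat X_j(t_k)-X_j(t_k)$. Let $\omega$ and $G$ be the vectors of all $\omega_j(t_k)$ and $G_{jk}$ with $j\ne i$. Then
\begin{equation}\label{vj}
v_j=\sum_{s\in\cS}g_s\omega_j(s)+\sum_kG_{jk}(\pi_0+\lambda\pi_{jk}),\qquad j\ne i,
\end{equation}
and the second sum vanishes on $[0,T']$. Lemma \ref{apriori} gives $\|u_i\|+\|x_i\|\le c$. Gronwall's inequality then gives $\sup_{t\le T'}\|x(t)\|\le c(1+\|\omega\|)$. Consequently
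\begin{equation}\label{vi}
\|v_i\|+\sum_{j\ne i}\|\hat r_j\|\le c(1+\|\omega\|).
\end{equation}

We first bound $G$. By \eqref{strategy},
\[
\sum_{j\ne i}u_j=f(Nm-x_i)+\sum_{j\ne i}\hat r_j+\sum_{j\ne i}\sum_kG_{jk}(\pi_0+\lambda\pi_{jk}).
\]
Pair this identity with one $\pi_{jk}$, $j\neq i$, and apply $\E_{T'}$. The double sum contributes $\lambda G_{jk}$. Lemma \ref{apriori}, applied to $\pi_{jk}$ and $f\pi_{jk}$, yields
\begin{equation}\label{G}
\lambda\|G\|\le c_*(1+\|\omega\|).
\end{equation}

Next we bound $\omega$. Let $j\ne i$. On $I_k$ we have $r_j+v_j=\hat r_j$, so \eqref{dw} and \eqref{probe} give
\[
\E_{t_k}G_{jk}=\Lambda\int_{I_k}\ell(t)\big[\Xi_{jk}(t)-\E_{t_k}X_j(t)\big]dt.
\]
Compare \eqref{forecast} with \eqref{dX}, and use \eqref{vj}, \eqref{vi} and the Cauchy--Schwarz inequality. This gives
\[
\sup_{t\in I_k}\big\|\Xi_{jk}(t)-\E_{t_k}X_j(t)-\omega_j(t_k)\big\|\le c\sqrt\delta\,(1+\|\omega\|).
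\]
Since $\ell$ has one sign on $I_k$ and $\Lambda|\int_{I_k}\ell|\ge1$, we obtain
\[
\|\omega_j(t_k)\|\le\|G_{jk}\|+c\sqrt\delta\,(1+\|\omega\|).
\]
Together with \eqref{G}, this shows $\|\omega\|+\|G\|\le c_*(\lambda^{-1}+\sqrt\delta)(1+\|\omega\|)$. After enlarging $c_*$, the smallness hypothesis lets us absorb $\|\omega\|$:
\begin{equation}\label{omega}
\|\omega\|+\|G\|\le c_*(\lambda^{-1}+\sqrt\delta)\le1.
\end{equation}
Now \eqref{vi} bounds $v_i$, and \eqref{vj} bounds the first term of \eqref{small}.

For the second term, fix $j\ne i$ and combine \eqref{est} with \eqref{wrep}:
\[
P_{t_k}(x_{j0},\hat X_j)-P_{t_k}(x_{j0},X_j)+\sum_{l<k}G_{jl}=\E_{t_k}\int_{t_k}^T\big[\rho v_j+Bn(\Pi v)_j\big]dt.
\]
On the right, the terms containing $\lambda$ vanish by \eqref{pijk}. The contribution of $v_i$ is $B\Pi_{ji}\E_{t_k}\int_{t_k}^Tnv_i\,dt$, and $B\Pi_{ji}\ne0$. Every other term has norm at most $c_*(\|\omega\|+\|G\|)$. So \eqref{omega} bounds the second term of \eqref{small}. The third is bounded in the same way, by applying \eqref{wrep} to agent $i$ at $t=0$ and noting that $y_i(0)-y_i^0(0)=w_i(0)-w_i^0(0)$.\eop

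The next lemma treats the case in which the agents affect each other's costs only through $y_i(0)$.

\begin{lemma}\label{static}
If \emph{(H3)} fails, then there are continuous functions $f,h_0,\psi$ such that the profile $u_j=fx_j+h_0+\psi y_j(0)$ is regular and has gap zero.
\end{lemma}
{\it Proof.} If $BQ=0$, take $f=h_0=0$. Otherwise $F=S=0$, and we take $f=-B\beta/R$ and $h_0=-B\gamma/R$, where
\begin{equation}\label{beta}
\beta'+(2A+\sigma^2)\beta-R^{-1}B^2\beta^2+Q=0,\qquad\beta(T)=0,
\end{equation}
and $\gamma'+(A+Bf)\gamma=Q\eta$, $\gamma(T)=0$. Put $v_i=u_i-fx_i-h_0$. In either case $v_i$ depends only on $u_i$, and the map $u_i\mapsto v_i$ is a bijection of $\cU$. Completing the square in the second case, we get
\[
J_i=\text{const}+\tfrac R2\|v_i\|^2+\tfrac{N_0}2\|y_i(0)\|^2.
\]
Apply Lemma \ref{rep} with $\Pi=\Pi_0$ and $h=g_s=0$, and write $q=Bn$. Then
\[
y_j(0)=\xi_j+\E_0\la\rho,v_j\ra+Z,\qquad Z=\frac1N\sum_l\E_0\la q,v_l\ra,
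\]
where $\xi_j\in L^2(\cF_0)$ does not depend on the controls.

For $\kappa\in[0,1]$ define
\[
\psi=-\frac{N_0}R(\rho+\kappa q),\qquad\alpha=1-\la\rho,\psi\ra,\qquad\alpha_1=-\la q,\psi\ra.
\]
Then $\alpha+\kappa\alpha_1=1+\frac{N_0}R\la\rho+\kappa q,\rho+\kappa q\ra\ge1$. The continuous function
\begin{align*}
\Psi(\kappa)&=\kappa\big[N\alpha+(N-1)\alpha_1\big]-\alpha\\
&=(N-1)(\alpha+\kappa\alpha_1)-N(1-\kappa)\alpha=(N-1)\kappa(\alpha+\alpha_1)-(1-\kappa)\alpha
\end{align*}
satisfies $\Psi(0)<0<\Psi(1)$. Fix a root $\kappa\in(0,1)$. The second expression gives $\alpha>0$. The other two then give $N\alpha+(N-1)\alpha_1=\alpha/\kappa$ and $\alpha+\alpha_1>0$.

An agent who uses $v_j=\psi y_j(0)$ has $\alpha y_j(0)=\xi_j+Z$. If all agents do so, the remaining equation is $(\alpha+\alpha_1)Z=-\alpha_1N^{-1}\sum_j\xi_j$. If agent $i$ deviates, it is
\[
\big[N\alpha+(N-1)\alpha_1\big]Z=\alpha\,\E_0\la q,v_i\ra-\alpha_1\sum_{j\ne i}\xi_j.
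\]
Both equations have a unique solution, so the profile is regular. The second gives $y_i(0)=\xi_i'+\E_0\la\rho+\kappa q,v_i\ra$, where $\xi_i'$ does not depend on $v_i$. The cost of agent $i$ is thus strictly convex in $v_i$, with first-order condition $Rv_i+N_0(\rho+\kappa q)y_i(0)=0$. This is the prescribed law.\eop

For part (c), assume $B\neq0$, take a small $\delta\in(0,T)$ and consider the law
\begin{equation}\label{bridge}
u_j(t)=-\frac{x_j(t)}{B(\delta-t)}\quad(t<\delta),\qquad u_j(t)=0\quad(t\ge\delta).
\end{equation}
Let $x^\delta,y^\delta,u^\delta$ be the processes obtained when all agents use it.

\begin{lemma}\label{zero}
For small $\delta$ the profile \eqref{bridge} is regular, and $x^\delta=0$ on $[\delta,T]$. Under a deviation $u_i$, the states and controls are continuous affine functions of $u_i$. If the deviation leads to $x=0$ on $[\delta,T]$, then its cost is at least $J_i(u^\delta)-c\delta$, where $c$ does not depend on $\delta$.
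\end{lemma}
{\it Proof.} All process norms in this proof are taken over $[0,\delta)$. Suppose that, for $l$ and $l'$ ranging over some set of agents,
\[
d\chi_l=\Big(-\frac{\chi_l}{\delta-t}+A\chi_l+\frac FN\sum_{l'}\chi_{l'}+v_l\Big)dt+\sigma\chi_l\,dW_l .
\]
If $(2|A|+2|F|+\sigma^2)\delta\le\frac14$, then It\^o's formula for $|\chi|^2/(\delta-t)$ and Young's inequality give
\begin{equation}\label{energy}
\frac{\E|\chi(t)|^2}{\delta-t}+\frac14\E\int_0^t\frac{|\chi(s)|^2}{(\delta-s)^2}ds\le\frac{\E|\chi(0)|^2}\delta+2\|v\|^2,\qquad t<\delta.
\end{equation}
The closed-loop forward equation has a unique solution on $[0,\delta)$. Its second moments are bounded, because the singular term is dissipative. Apply \eqref{energy} to the conforming agents, with $v_l=Fx_i/N$ if agent $i$ deviates and $v_l=0$ otherwise. It shows that their controls are square integrable and their states vanish at $\delta$. The same estimates, applied to differences, give continuity in $u_i$.

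Now let the deviation satisfy $x=0$ on $[\delta,T]$, so that $u_i=0$ there. For $t<\delta$ we have $x_i(t)=-\E_t\int_t^\delta(Ax_i+Bu_i+Fm)ds$. Hence $\E x_i^2(t)/(\delta-t)\to0$ as $t\uparrow\delta$, and $x_i/(\delta-t)$ is square integrable by Hardy's inequality. Put $v=Bu_i+x_i/(\delta-t)$. It\^o's formula for $x_i^2/(\delta-t)$ yields
\[
B^2\|u_i\|^2=\frac{\E x_{i0}^2}\delta+\|v\|^2+\mathcal I(x),\qquad\mathcal I(x)=\E\int_0^\delta\frac{(2A+\sigma^2)x_i^2+2Fx_im}{\delta-t}dt.
\]
The same identity holds for $u_i^\delta$ with $v=0$. By \eqref{energy},
\[
\Big\|\frac{x^\delta}{\delta-t}\Big\|\le c\,\delta^{-1/2},\qquad\Big\|\frac{x-x^\delta}{\delta-t}\Big\|\le c\|v\|.
\]
It follows that $|\mathcal I(x)-\mathcal I(x^\delta)|\le c(\sqrt\delta\|v\|+\delta\|v\|^2)$ and $\|u_i-u_i^\delta\|\le c\|v\|$. From \eqref{y} we get $\|y_i^\delta(0)\|\le c$ and $\|y_i(0)-y_i^\delta(0)\|\le c\sqrt\delta\|v\|$. The $Q$-term of $J_i(u^\delta)$ over $[0,\delta]$ is at most $c\delta$, and the two running costs agree after $\delta$. Therefore, for small $\delta$,
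\[
J_i-J_i(u^\delta)\ge\Big(\frac R{2B^2}-c\delta\Big)\|v\|^2-c\sqrt\delta\,\|v\|-c\delta\ge-c'\delta.
\]
\eop

{\it Proof of Theorem \ref{main}.} (a) Take a sampled law from Proposition \ref{base} with $\|u^0-u^*\|\le\epsilon/2$. By Lemma \ref{nondeg}, there are finite sets $\cS\subset\cD_1\subset\cD_2\subset\cdots$ whose union $\cD$ is dense in $[0,T)$ and contains no zero of $\bar n$.

Let $\Phi^\nu$ be the profile \eqref{strategy} with $\{t_k\}=\cD_\nu$. Its time $T'_\nu>\max\cD_\nu$ tends to $T$. Choose first $\lambda$ large, then $\delta$ small, and then $\Lambda$ large. By Proposition \ref{onpath} and Lemma \ref{detect}, we can arrange that $\Phi^\nu$ is regular, that its controls are within $1/\nu$ of $u^0$, and that the right side of \eqref{small} is at most $1/\nu$. In particular $J_i(\Phi^\nu)\to J_i(u^0)$. It remains to show that $\gap(\Phi^\nu)\to0$.

Suppose not. Then there are $i$, $\epsilon_0>0$ and, along a subsequence, deviations $u_i^\nu$ with
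\begin{equation}\label{contra}
J_i(u_i^\nu,\Phi^\nu_{-i})\le J_i(u^0)-\epsilon_0.
\end{equation}
The corresponding $v_i^\nu$ are bounded, so we may assume that they converge weakly to some $v\in\cU$. By \eqref{small}, $\E_t\int_t^Tnv\,ds=0$ for $t\in\cD$. Hence $\int_0^tnv\,ds=\E_t\la n,v\ra$ for $t\in\cD$, and by continuity for all $t$. A continuous martingale of finite variation is constant, so $nv=0$. Since $n$ has finitely many zeros, $v=0$.

By \eqref{small} again, $y_i^\nu(0)\to y_i^0(0)$ weakly, and $v_j^\nu\to0$ on $[0,t]$ for every $j\ne i$ and $t<T$. So $(x^\nu,u^\nu)\to(x^0,u^0)$ weakly on each such interval. Discard the nonnegative running cost on $[t,T]$, use weak lower semicontinuity, and let $t\uparrow T$. We obtain $\liminf_\nu J_i(u_i^\nu,\Phi_{-i}^\nu)\ge J_i(u^0)$, which contradicts \eqref{contra}.

(b) This is Lemma \ref{static}.

(c) Fix $\delta$ as in Lemma \ref{zero} with $c\delta<\epsilon$. Let $\rho$ and $n$ be the functions of Section 3 for $\Pi=\Pi_0$ and $f=h=h_0=g_s=0$. Take finite sets $\cD_\nu=\{t_k\}$ increasing to a dense subset of $[\delta,T)$, and times $T'_\nu\in(\max\cD_\nu,T)$. Take an orthonormal family $\pi_{jk}\in C_c^\infty(T'_\nu,T)$ orthogonal to $n$. Let $\Phi_j^\nu$ be the law \eqref{bridge} plus the term
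\[
\lambda\sum_kx_j(t_k)\pi_{jk}(t).
\]
This profile is regular, because its equations are solved forward in time. When all agents follow it, the added term vanishes and the controls equal $u^\delta$.

Under a deviation of agent $i$, we have $\la\pi_{jk},\sum_{l\ne i}u_l\ra=\lambda x_j(t_k)$ for $j\ne i$. By Lemma \ref{apriori}, we can choose $\lambda$ so that $\|x_j(t_k)\|\le1/\nu$ for all $j\ne i$ and all $k$ whenever the deviation costs at most $J_i(u^\delta)$.

Suppose that $\gap(\Phi^\nu)>\epsilon$ for every $\nu$. Along a subsequence, one agent $i$ has deviations $u_i^\nu$ of cost at most $J_i(u^\delta)-\epsilon$. They are bounded, so we may assume that they converge weakly to some $u_i$. Let $(x,y,u)$ be the outcome when agent $i$ uses $u_i$ and the others use \eqref{bridge}.

The added terms vanish before $T'_\nu$. So, for each $t<T$, the states and controls converge weakly to $(x,u)$ on $[0,t]$, and $x^\nu(t)\to x(t)$ weakly. By Lemma \ref{rep} and $\la n,\pi_{jk}\ra=0$, also $y_i^\nu(0)\to y_i(0)$ weakly. As in (a), the limit has cost at most $J_i(u^\delta)-\epsilon$.

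For $j\ne i$, the process $x_j$ vanishes on a dense subset of $[\delta,T]$, and hence on all of it. Its equation gives $Fm=0$ there. Since $F\ne0$, we get $m=0$ and then $x=0$ on $[\delta,T]$. This contradicts Lemma \ref{zero}.

Finally, let $(F,L)\ne(0,0)$. If (H3) fails, apply (b). If (H3) holds and $F\ne0$, apply (c). If (H3) holds and $F=0$, then $d_2=L\ne0$, so (H4) holds and (a) applies.\eop

\begin{remark}
\emph{In (a), the equilibrium costs converge to those of the target as $\epsilon\to0$. In (c), the cost is of order $1/\delta$ unless $x_{i0}=0$. Part (c) is needed for the first assertion of the theorem only when $d_1=d_2=d_3=0$.}
\end{remark}

\section{Uncoupled Dynamics and Open-Loop Deviations}

We first show that the hypothesis $(F,L)\ne(0,0)$ cannot be removed.

\begin{proposition}\label{lower}
Assume \emph{(H1)}, $F=L=0$, $BQS\ne0$ and $\operatorname{Var}(x_{10})>0$. There is $c>0$, independent of $N$, such that $\gap(\Phi)\ge c/N$ for every $N\ge\max\{2,2|S|\}$ and every regular own-state profile $\Phi$, affine or not.
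\end{proposition}
{\it Proof.} Constants in this proof do not depend on $N$ or $\Phi$. We may assume $\gap(\Phi)\le1$. The closed-loop equations of different agents are decoupled, so a deviation leaves the other controls unchanged.

Fix $j$, and enlarge the filtration by an independent copy of the other agents' initial states and noises. Evaluate agent $j$'s solution on its own data and this copy. The result solves agent $j$'s equations in the enlarged filtration, so by regularity it equals the original solution. The two are conditionally independent given $(x_{j0},W_j)$. Hence $u_j$ is a function of $(x_{j0},W_j)$ alone.

Put $\theta=1-S/N\in[\frac12,\frac32]$. On controls adapted to $(x_{j0},W_j)$, the cost $J_j$ differs by a constant from the cost with tracking error $\theta x_j-\eta_j(t)$, for a deterministic function $\eta_j$. Conditioning on $x_{j0}$ shows that the minimizer in this class is $x_{j0}U+U'$, with $U$ and $U'$ adapted to $W_j$. Here $U$ is the minimizer for initial state $1$ and $\eta_j=0$, so comparison with the zero control gives $\|U\|\le c$. Strong convexity gives $\|u_j-x_{j0}U-U'\|^2\le2/R$. Therefore $\|\E_0u_j-\E u_j\|\le c$.

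Take $\varphi\in C_c^\infty(0,\delta)$ with $\varphi\ge0$ and $\int\varphi=1$, and put $Z_j=\la\varphi,\E_0x_j-\E x_j\ra$. The state equation and the last bound give $\|Z_j-(x_{j0}-\E x_{j0})\|\le c\sqrt\delta$. Fix $\delta$ so that $\E Z_j^2\ge\frac14\operatorname{Var}(x_{10})$. The $Z_j$ are centered and independent. So $Z=\sum_{j\ne i}Z_j$ is $\cF_0$-measurable, is independent of $(x_{i0},W_i)$, and satisfies $\E Z^2\ge\frac{N-1}4\operatorname{Var}(x_{10})$.

Let agent $i$ add $aZ(\varphi'-A\varphi)/B$ to its control, where $a\in\mathbb R$. Then $x_i$ changes by $aZ\chi$, where $\chi$ is adapted to $W_i$ and $\E\chi=\varphi$. Also, $y_i(0)$ changes by a deterministic multiple of $aZ$. By independence, the only first-order term that survives in the cost is the one containing $\sum_{j\ne i}x_j$. The change in $J_i$ is thus at most
\[
\Big(-\frac{aQ\theta S}N+ca^2\Big)\E Z^2.
\]
Minimizing over $a$ gives a gain of at least $c'/N$.\eop

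One may also ask for optimality when the other agents keep their control \emph{processes} fixed. We call this the open-loop sense. Recall that the limiting problem of \cite{hwx} is \eqref{state}--\eqref{cost} with $m$ replaced by a deterministic path $\bar x$. The path is consistent if it equals the mean of the optimal state. Let $\beta$ solve \eqref{beta}, and put $\mathbb A=A-R^{-1}B^2\beta$. We use only two consequences of condition (H2) of \cite{hwx}. First, there is exactly one consistent path for each $\eta$ and each initial mean \cite[Theorem 4.1]{hwx}. Second,
\begin{equation}\label{H2}
R^{-1}B^2T\exp\Big(|F|T+2\int_0^T|\mathbb A|\,dt\Big)\int_0^T|F\beta-QS|\,dt<1,
\end{equation}
since the left side is one of three nonnegative terms whose sum (H2) requires to be less than $1$.

\begin{proposition}\label{open}
Assume \emph{(H1)}--\emph{(H4)}. There is $N_1$ such that, for every $N\ge N_1$ and every $\epsilon>0$, some affine own-state $\epsilon$-Nash equilibrium generates controls that are also $\epsilon$-Nash in the open-loop sense.
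\end{proposition}
{\it Proof.} Each $J_i$ is a continuous quadratic functional on $\cU^N$ and is uniformly convex in $u_i$. So the open-loop gap is continuous on $\cU^N$. By Theorem \ref{main}(a), it suffices to find a target that is an exact open-loop equilibrium. We use a rescaling argument of the type in \cite{hz,hy}.

Put $\mu=1/N$, and let $\rho$ and $n$ be as in the proof of Theorem \ref{main}(c). By convexity and duality, $u$ is an open-loop equilibrium if
\begin{equation}\label{foc}
Ru_i+Bp_{ii}+N_0(\rho+\mu Bn)y_i(0)=0,\qquad1\le i\le N.
\end{equation}
Here $p_{il}(T)=0$ and
\[
-dp_{il}=\Big[Ap_{il}+\mu F\sum_kp_{ik}+\sigma q_{il}^l+Q(1_{l=i}-\mu S)(x_i-Sm-\eta)\Big]dt-\sum_kq_{il}^k\,dW_k.
\]
We look for $u_i=fx_i+gm+r_i$ and
\[
p_{il}=1_{l=i}(\beta_1x_i+\beta_2m)+\mu(\beta_3x_i+\beta_4m+\beta_5x_l)+\phi_{il},
\]
where $r_i$ and $\phi_{il}$ are $\cF_0$-measurable functions of time and
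\[
f=-R^{-1}B(\beta_1+\mu\beta_3+\mu\beta_5),\qquad g=-R^{-1}B(\beta_2+\mu\beta_4).
\]
Put $a_1=2A+Bf$ and $a_2=F+Bg$. The terms containing the states match if
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\beta_1'+a_1\beta_1+\sigma^2(\beta_1+\mu\beta_2+\mu\beta_3)+Q=0,\\
&\beta_2'+(a_1+a_2)\beta_2+a_2\beta_1-QS=0,\\
&\beta_3'+a_1\beta_3+F(\beta_1+\beta_3)-QS=0,\\
&\beta_4'+(a_1+a_2)\beta_4+a_2(\beta_3+\beta_5)+F(\beta_2+\beta_4+\beta_5)+QS^2=0,\\
&\beta_5'+a_1\beta_5+\sigma^2(\beta_5+\mu\beta_4)=0,
\end{aligned}\right.
\end{equation}
with zero terminal values.

At $\mu=0$ we have $\beta_1=\beta$ and $\beta_2=\gamma/\xi$, where
\[
\xi'=(\mathbb A+F)\xi-R^{-1}B^2\gamma,\qquad-\gamma'=\mathbb A\gamma+(F\beta-QS)\xi,\qquad(\xi,\gamma)(T)=(1,0).
\]
The function $\xi$ has no zero. Indeed, if $\xi(s)=0$, then variation of constants and \eqref{H2} would give $\sup_{[s,T]}|\xi|<\sup_{[s,T]}|\xi|$. At $\mu=0$ the other three equations are linear. So \eqref{ric} is solvable on $[0,T]$ at $\mu=0$, and hence for small $\mu$, with a solution continuous in $\mu$.

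Put $\bar r=N^{-1}\sum_jr_j$. The remaining terms match if $\phi_{il}(T)=0$ and
\[
-\phi_{il}'=A\phi_{il}+\mu F\sum_k\phi_{ik}+1_{l=i}\big[B(\beta_1r_i+\beta_2\bar r)-Q\eta\big]+\mu\big[B(\beta_3r_i+\beta_4\bar r+\beta_5r_l)+QS\eta\big].
\]
Thus $\phi_{ii}$ and $\sum_k\phi_{ik}$ solve two linear equations driven by $r_i$ and $\bar r$. Moreover $y_i(0)$ is affine in $(x_{i0},m(0),r_i,\bar r)$. Condition \eqref{foc} therefore becomes
\begin{equation}\label{fred}
(I+\mathcal K_\mu)r_i+\mathcal L_\mu\bar r=k_1x_{i0}+k_2m(0)+k_3.
\end{equation}
Here $k_1,k_2,k_3\in C[0,T]$, and $\mathcal K_\mu,\mathcal L_\mu$ are compact operators on $C[0,T]$ that are norm continuous in $\mu$.

At $\mu=0$, \eqref{foc} is the optimality condition of the limiting problem. Consider that problem with $x(0)=0$ and $\eta=0$. If $(I+\mathcal K_0)r=0$, then $fx+r$ is optimal for $\bar x=0$. The unique optimal control is $0$, so $r=0$. If $(I+\mathcal K_0+\mathcal L_0)r=0$, then $fx+g\bar x+r$ with $\bar x=\E x$ is optimal for $\bar x$. So $\bar x$ is consistent, which forces $\bar x=0$ and again $r=0$.

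By the Fredholm alternative, both operators are invertible at $\mu=0$, and hence for small $\mu$. Solving \eqref{fred} first for $\bar r$ and then for $r_i$ gives $r_i=hx_{i0}+h_1m(0)+h_0$. The equilibrium is therefore a target.\eop

\section{Conclusions}

In the forward-backward LQG game of \cite{hwx}, coupling in the dynamics allows own-state feedback to reach any positive Nash accuracy for every population size and horizon. Under (H3) and (H4), this can be done with an arbitrarily small change in any target profile. Without coupling in the dynamics, the order $1/N$ is in general a barrier. We do not know whether $\epsilon=0$ can always be attained under (H3) and (H4), or how fast the gains must grow as $\epsilon\to0$. Vector-valued and fully coupled forward-backward systems are also left open.

\end{document}
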